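\documentclass[11pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Lo{{\mathcal L}}
\def\one{{\mathbf 1}}
\def\diag{\operatorname{diag}}
\def\tr{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{The best bounds attainable by static convex quadratic relaxations of random binary quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxations for minimizing $x^TQx+q^Tx$ over $\{-1,1\}^n$ that may depend on $Q$ in any way, but are built before $q$ is known. We allow all linear, convex quadratic and second-order cone extended formulations of size up to $2^{n^c}$, where $c>0$ is a small absolute constant. Suppose that $-Q$ is a normalized Gaussian Wishart matrix of rank between $n^{1-c}$ and $o(n)$, and that the entries of $q$ are i.i.d.\ with finitely many values. We determine the best attainable bound up to $o(n)$: it is given by a transport problem with a conditional mean constraint. A relaxation of polynomial size, valid with high probability, attains this bound, and branching on variables with up to $2^{n^c}$ leaves does not improve it. For some laws of $q$ the remaining gap is $\Omega(n)$, whereas one quadratic cut adapted to $q$ leaves a gap of $o(n)$. We also treat Gaussian Wigner matrices $Q$, with $q$ encoding a uniformly random closest-vector target. There, relaxations of the same size whose cuts hold for all real $x$ gain only $o(n)$ over the eigenvalue relaxation, while one adapted cut gains $\Omega(n)$.
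\end{abstract}

\section{Introduction}
\label{intro}

This paper concerns lower bounds for the binary quadratic program
\begin{equation}
\label{problem}
\min\{x^TQx+q^Tx : x\in\{-1,1\}^n\},
\end{equation}
where $Q$ is symmetric and $q\in\R^n$. Let $v$ stand for $x^TQx$ and $y_i$ for $x_i^2$. Every $d$ with $Q+\diag(d)\succeq0$ gives a convex quadratic cut
\begin{equation}
\label{cut}
v\ge x^T(Q+\diag(d))x-d^Ty .
\end{equation}
The choice $d=-\lambda_{\min}(Q)\one$ is the eigenvalue relaxation~\cite{nrs21}. All cuts together give the bound of Shor's semidefinite program (SDP)~\cite{dong}. Building on~\cite{dong,sbl}, Nohra, Raghunathan and Sahinidis~\cite{nrs22} found that a few cuts recover most of the difference between these two bounds. Their cuts are adapted to the objective, and a new separation problem is solved at the nodes of the search tree.

It is natural to ask whether this repeated separation is needed. The nonconvexity lies entirely in $Q$, so one could try to convexify $Q$ once, with many cuts and auxiliary variables, and use the result for every linear term. We call such a relaxation \emph{static}, and ask how good it can be on typical instances.

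Known limits on approximating SDPs by linear programs concern one formulation for all Hessians~\cite{bfps,fawzi,kmr}. Formulations tailored to a random graph were studied by Braun, Fiorini and Pokutta~\cite{bfp}, who require exactness on all induced subgraphs. Brown-Cohen and Raghavendra~\cite{bcr} treat random constraint satisfaction problems through a planted distribution. Pelleriti and Pokutta~\cite{pp}, building on Kothari and Lin~\cite{kl}, recently proved exponential bounds with a fixed system matrix. Their size bounds are much larger than ours, but they hold for SDPs as well, and so concern gaps that small SDPs cannot close. To our knowledge, the best bound of a formulation tailored to a random Hessian has not been determined before.

Our first contribution is an exact answer for random concave objectives. Let $Q=-ZZ^T/n$, where $Z$ is an $n\times k$ standard Gaussian matrix and $n^{1-c}\le k=o(n)$. Let the $q_i$ be independent with a finitely supported law $\nu$. We prove that the best bound of a static relaxation of size $2^{n^c}$ is $n\Phi(\nu)+o(n)$, where
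\begin{equation}
\label{phi}
\Phi(\nu)=\inf\bigl\{m^2-\E|\theta-2mg| \;:\; m\ge0,\ \theta\sim\nu,\ g\sim N(0,1),\ \E[g\mid\theta]=0\bigr\}
\end{equation}
and the infimum is over $m$ and the joint law of $(\theta,g)$. Polynomial size suffices to attain this value. Neither semidefinite blocks of order $n^c$ nor variable branching with $2^{n^c}$ leaves improves it. For some $\nu$, it is far from an optimum that one adapted cut certifies up to $o(n)$.

Our second contribution concerns Gaussian Wigner Hessians with a uniformly random closest-vector target. We consider static relaxations whose cuts, like~\eqref{cut}, hold for all real $x$. At size $2^{n^c}$, these close a vanishing fraction of the gap between the eigenvalue and SDP bounds.

Our third contribution is the tool behind both limitations. It is a linear operator that nearly preserves nonnegativity and transfers dual certificates from independent data to data planted along a correlated Gaussian vector. The use of planted data follows pseudo-calibration~\cite{bhk,bcr}, and approximation of factors by low-degree squares goes back to~\cite{lrs}. The difficulty here is that an SDP can detect the planting. We remove the correlations by Wick ordering, and then construct an approximate square root of the result.

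In \S\ref{static} we define static relaxations and construct the optimal one. The transfer operator is analyzed in \S\ref{transfer}. We apply it to concave objectives in \S\ref{concave} and to Wigner matrices in \S\ref{wigner}, and conclude in \S\ref{conclusions}.

We write $\one$ for the vector of ones, $\circ$ for the entrywise product, and $t_\pm=\max(\pm t,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and derivative tensors, and is the operator norm for other matrices. The letter $C$ denotes absolute constants, $n$ is large, and ``with high probability'' means with probability tending to one. We use absolute constants $0<c_1<c_0\le10^{-5}$, chosen in the proof of Theorem~\ref{thm:transfer}, and set $c=c_1/6$ and $J=\lceil n^{c_1}\rceil$. Expectations over $\xi\sim N(0,I)$ and $\xi\sim N(0,\Sigma)$ are written $\E_I$ and $\E_\Sigma$. The Ornstein--Uhlenbeck operator $T_z$ multiplies Hermite polynomials of degree $j$ by $z^j$. Standard facts on Gaussian concentration, nets and random matrices can be found in~\cite{agz,ver}.

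\section{Construction of static relaxations}
\label{static}

\subsection{A family of relaxations}

A convex set has an \emph{$(N,L)$-lift} if it is an affine image of an affine section of a product of $N$ positive semidefinite cones of order at most $L$. We call it \emph{small} if it has such a lift with $N\le2^{n^c}$ and $L\le n^c$. A linear, convex quadratic or second-order cone formulation of total dimension $N$ has an $(O(N),2)$-lift~\cite{btn}. Coefficients are unrestricted.

A \emph{static relaxation} for $Q$ is a convex set $K\subseteq[-1,1]^n\times\R$ that contains $(x,x^TQx)$ for all $x\in\{-1,1\}^n$. It may depend on $Q$ and on the law of $q$, and may use any valid inequalities. Its bound is
\[
\mu_K(q)=\inf\{v+q^Tx:(x,v)\in K\}.
\]
A tree that branches on disjunctions $x_i=\pm1$ gives the smallest of the bounds obtained by restricting $K$ to its leaves. Let $\mu_K^{\rm BB}(q)\ge\mu_K(q)$ be the best bound of a tree with at most $2^{n^c}$ leaves. The tree may depend on $q$.

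When finite, both functions are $1$-Lipschitz in $\|q\|_1$. For independent bounded $q_i$, they are therefore within $o(n)$ of their means with high probability, so we state results for the means.

\subsection{A relaxation of polynomial size}

Let $Q=-ZZ^T/n$ as in \S\ref{intro}. Divide $\R$ into $n$ intervals of equal Gaussian measure, and let $\gamma\in\R^n$ list the conditional means of $g$ on them.

We use the known fact that all vectors in the range of $Z$ have nearly Gaussian entries (see~\cite{bkn}). Precisely, there is a sequence $\delta_n\to0$ such that, with high probability, $\|Z\|\le1.1\sqrt n$ and
\begin{equation}
\label{profile}
\min_\Lambda\|Zu-\Lambda\gamma\|_1\le\delta_nn\quad\text{for every unit vector }u\in\R^k,
\end{equation}
where $\Lambda$ ranges over permutation matrices. Indeed, for fixed $u$ the left side is a $\sqrt n$-Lipschitz function of the Gaussian vector $Zu$, with mean $o(n)$. It exceeds $\delta n$ with probability at most $e^{-\delta^2n/8}$, and a $\delta$-net of the sphere has only $e^{o(n)}$ points.

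For $m\in\{0,1/n,\dots,2\}$, let $K_m$ consist of the $(x,v)$ for which there are $u\in\R^k$ and entrywise nonnegative matrices $\Lambda^+,\Lambda^-$ such that
\begin{subequations}
\label{kstar}
\begin{align}
&\Lambda^++\Lambda^-\text{ is doubly stochastic},\qquad x=(\Lambda^+-\Lambda^-)\one,\\
&\|u\|\le1,\qquad\|Zu-(\Lambda^++\Lambda^-)\gamma\|_1\le\delta_nn,\label{kb}\\
&|v-nm^2+2m\one^T(\Lambda^+-\Lambda^-)\gamma|\le4\delta_nn+1.\label{kc}
\end{align}
\end{subequations}
Let $K^*$ be the convex hull of these compact sets. The disjunctive construction~\cite{btn} gives it a second-order cone formulation with $O(n^3)$ variables. It does not depend on $\nu$.

\begin{proposition}
\label{prop:upper}
Let $\nu$ be finitely supported and $\epsilon>0$. With high probability over $Z$, the set $K^*$ is a static relaxation and $\E_{q\sim\nu^n}\,\mu_{K^*}(q)\ge n(\Phi(\nu)-\epsilon)$.
\end{proposition}

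\begin{proof}
Given binary $x$, write $Z^Tx=n\bar mu$ with $\|u\|=1$ and $0\le\bar m\le1.1$. For the grid point $m$ nearest to $\bar m$,
\[
nm^2-2mx^TZu=x^TQx+n(m-\bar m)^2 .
\]
Take $\Lambda$ from~\eqref{profile} and divide its rows between $\Lambda^+$ and $\Lambda^-$ according to the signs of $x$. This shows that $(x,x^TQx)\in K_m$.

Now take any point of $K_m$, and let $(\theta,g)=(q_i,\gamma_j)$ with probability $(\Lambda^+_{ij}+\Lambda^-_{ij})/n$. By~\eqref{kc},
\[
(v+q^Tx)/n\ge m^2-\E|\theta-2mg|-o(1).
\]
For $t$ in the support of $\nu$, let $b_t$ be the indicator vector of $\{i:q_i=t\}$. By~\eqref{kb}, $|\E[g\,1_{\theta=t}]|\le\delta_n+\|Z^Tb_t\|/n$. With high probability over $Z$,
\[
\E_q\|Z^Tb_t\|^2\le\|Z^T\one\|^2+\tr Z^TZ\le4nk=o(n^2).
\]
Thus, for all $q$ outside a set of probability $o(1)$, the constraints of~\eqref{phi} hold up to vanishing errors, uniformly over the chosen point. Since $\E g^2\le1$, these joint laws are tight and uniformly integrable. Every limit point is feasible in~\eqref{phi}, and the objective passes to the limit. Finally, $\mu_{K^*}(q)\ge-O(n)$ for the exceptional $q$.
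\end{proof}

\section{Analysis of the transfer operator}
\label{transfer}

We now construct a linear map from functions of independent data $\theta_1,\dots,\theta_n$ to functions of a correlated Gaussian vector $\xi$. On functions of one coordinate, it will act like conditioning on $\xi_i$. Its mean will nevertheless be the mean under nearly independent data.

\subsection{Smoothing and derivative bounds}

Let $\nu$ have full support on a finite set $\Theta$. Fix a coupling of $\theta\sim\nu$ and $g\sim N(0,1)$ with $\E[g\mid\theta]=0$, and let $P_0(\theta,t)$ be the probability of $\theta$ given $g=t$. For fixed $\delta\in(0,1)$, we call
\[
P=(1-\delta)T_{1-\delta}P_0+\delta\nu
\]
a \emph{channel}. With derivatives taken in $t$, it satisfies
\[
P\ge\delta\nu,\qquad\E P(\cdot,g)=\nu,\qquad\E P'(\cdot,g)=0,\qquad|P^{(a)}|\le(a/\delta)^{a/2}.
\]
Put $\kappa=\E P''(\cdot,g)$ and $\tau=1+\kappa/\nu$. Then $\tau(\theta)$ is the conditional mean of $g^2$ under $P$. Since $J\to\infty$, we absorb constants that depend on $P$ into powers of $J$.

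Let $\Sigma=I+B$ be positive semidefinite with unit diagonal. We call it \emph{incoherent} if
\[
\max_{i,j}|B_{ij}|\le\beta:=n^{-1/2+c_0},\qquad\|B\|\le n^{c_0}.
\]
We assume this throughout the section. All estimates are uniform in such $\Sigma$.

The matrix $H=B\circ B$ has Frobenius norm at most $n^{2c_0}$ and rows of norm at most $n^{-1/2+2c_0}$. It thus has $r\le n^{1/10+4c_0}$ eigenvalues $\lambda_l$ with $|\lambda_l|>n^{-1/20}$. For the corresponding unit eigenvectors $v_l$, put $h_l=n^{1/4}Hv_l$ and $a_l=1/(\sqrt n\lambda_l)$. Then
\begin{equation}
\label{hsplit}
H=H_0+\sum_{l=1}^ra_lh_lh_l^T,\qquad\|H_0\|+\sum_l|a_l|\le2n^{-1/20},\qquad\sum_l\|h_l\|_\infty=o(1).
\end{equation}
We add a little noise in the directions $h_l$. Let $\zeta_1,\dots,\zeta_r$ be independent, with density $\omega(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$, and let $\sigma=\sum_l\zeta_lh_l$. For $f:\Theta^n\to\R$ define
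\begin{equation}
\label{G}
G_f(\xi)=\E_\zeta\sum_{\theta\in\Theta^n}f(\theta)\prod_{i=1}^nP_i,\qquad P_i=P(\theta_i,\xi_i)+\sigma_i\kappa(\theta_i).
\end{equation}
Each $P_i$ is a probability law bounded below by $\delta\nu/2$. We have $\E_IG_f=\E_{\tilde\nu}f$, where $\tilde\nu=\E_\zeta\bigotimes_i(\nu+\sigma_i\kappa)$. By~\eqref{hsplit}, the laws $\tilde\nu$ and $\nu^n$ can be coupled to differ in $o(n)$ coordinates on average.

Until Theorem~\ref{thm:transfer}, we fix $f$ with $e^{-J}\le f\le1$ and write $G=G_f$.

Let $\partial^*=t-d/dt$. A smooth function $\phi$ with bounded derivatives and $\E\phi(g)=0$ equals $\partial^*\chi$, where $\chi=\int_0^1T_\rho\phi'\,d\rho$. Moreover, $\|\chi^{(a-1)}\|_\infty\le\|\phi^{(a)}\|_\infty$. We may therefore write
\begin{equation}
\label{stein}
P'=\partial^*\chi_1,\qquad P''=\kappa+\partial^*\chi_2 .
\end{equation}
For $a\ge1$, we call $P^{(a)}$, $\chi_1^{(a-1)}$ and $\chi_2^{(a-1)}$ \emph{labels} of weight $a$. We also count $\kappa$ as a label of weight one. Every label sums to zero over $\Theta$.

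The \emph{factor} with labels $\psi_1,\dots,\psi_m$ is the tensor $Y=\widetilde G/G$ defined as follows. If $i_1,\dots,i_m$ are distinct, then $\widetilde G(i_1,\dots,i_m)$ is obtained from~\eqref{G} by replacing each $P_{i_j}$ with $\psi_j(\theta_{i_j},\xi_{i_j})$. Otherwise the entry is zero.

\begin{proposition}
\label{prop:factor}
A factor of total weight $b$ satisfies $\|Y(\xi)\|\le(bJ)^{Cb}$ for all $\xi$. The same bound holds after any of its indices labelled $\kappa$ are contracted with vectors $h_l$.
\end{proposition}

\begin{proof}
Contracting an index labelled $\kappa$ with $h_l$ is the same as omitting that label and differentiating the product in~\eqref{G} with respect to $\zeta_l$. After integration by parts, these contractions insert a weight $w(\zeta)=\pm\prod_l\omega^{(b_l)}(\zeta_l)/\omega(\zeta_l)$ with $\sum_lb_l\le b$. We have $|\omega^{(a)}/\omega|\le(Ca)^a(1-t^2)^{-2a}$, and $(1-\zeta_l^2)^{-1}$ has exponential tails. Hence $\|w\|_{L^J}\le(bJ)^{Cb}$.

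Suppose that $m$ indices remain, and pair the numerator with a unit tensor $A$. The result is $\E[fwX]$ under the law of $(\zeta,\theta)$ in~\eqref{G}, where
\[
X=\sum_{i_1,\dots,i_m\text{ distinct}}A_{i_1\dots i_m}\prod_{j=1}^mX_{j,i_j},\qquad X_{j,i}=\psi_j(\theta_i,\xi_i)/P_i .
\]
Given $\zeta$, the $X_{j,i}$ are centered and independent across $i$. They are bounded by $(aJ)^{Ca}$ if $\psi_j$ has weight $a$.

Partition $[n]$ uniformly at random into $I_1,\dots,I_m$. Then $X$ is $m^m$ times the average of the same sum restricted to $i_j\in I_j$. For independent centered $|X_i|\le M$ that are independent of the $V_i$, Khintchine's and Minkowski's inequalities give
\[
\Bigl\|\sum_iX_iV_i\Bigr\|_{L^J}\le CM\sqrt J\Bigl(\sum_i\|V_i\|_{L^J}^2\Bigr)^{1/2}.
\]
Applying this $m$ times yields $\|wX\|_{L^J}\le(bJ)^{Cb}$. Finally, H\"older's inequality and $e^{-J}\le f\le1$ give
\[
|\E[fwX]|\le G^{1-1/J}\|wX\|_{L^J}\le3G\|wX\|_{L^J}.\qedhere
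\]
\end{proof}

Grouping equal indices writes $\nabla^mG/G$ as a sum of at most $m^m$ factors, in which a group of $a$ equal indices has the label $P^{(a)}$. In particular,
\begin{equation}
\label{harnack}
\|\nabla^mG\|\le(mJ)^{Cm}G .
\end{equation}

\subsection{Contractions with an incoherent matrix}

Let $\xi^1,\dots,\xi^4$ be centered jointly Gaussian vectors with $\E\,\xi^s(\xi^{s'})^T=\rho_{ss'}I$ and $\rho_{ss}=1$. Take a product of tensors $\nabla^mG/G$ with $m\ge1$, each evaluated at one of the $\xi^s$, with $2e$ indices in total. Contract these indices in pairs through $B$, never pairing two indices of the same tensor. We call the resulting scalar a \emph{network with $e$ edges}.

\begin{proposition}
\label{prop:network}
For a network $\mathcal N$ with $e\ge1$ edges and any $\alpha_s\in[0,1]$,
\[
\Bigl|\E\Bigl[\mathcal N\prod_{s=1}^4G(\xi^s)^{\alpha_s}\Bigr]\Bigr|\le(eJ)^{Ce}n^{-e/500}.
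\]
\end{proposition}

\begin{proof}
Expand each tensor into factors. This gives at most $(2e)^{2e}$ terms, each described by a multigraph with $e$ edges. Its vertices are indices summed freely over $[n]$, its edges contribute entries of $B$, and each factor is attached to the vertices that index it.

Call a vertex \emph{private} if it is attached to only one factor, and \emph{shared} otherwise. Initially, every vertex is private, a vertex of degree $a$ has the label $P^{(a)}$, and the ends of every edge belong to different factors.

\emph{Step 1: integration by parts.} Take a private vertex with the label $P'$ or $P''$ and apply~\eqref{stein}. Keep the term with $\kappa$, if there is one. In the other term, fix all indices. Let $i$ be the index of this vertex, and suppose that its factor is evaluated at $\xi^s$. The numerator of this factor depends on $\xi^s_i$ only through the label. Gaussian integration by parts therefore replaces $\partial^*\chi$ by $\chi$, and applies $\sum_{s'}\rho_{ss'}\partial/\partial\xi_i^{s'}$ to everything except this numerator.

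If the derivative falls on a power of $G$, including a denominator, it creates a new factor attached to the vertex. If it falls on another numerator, there are two kinds of terms. Either the vertex is attached to that factor with the label $P'$, or it is identified with a vertex of that factor, whose label is then differentiated. In every case the vertex becomes shared. Terms with a loop vanish because $B_{ii}=0$.

After at most $2e$ steps we have at most $(Ce)^{Ce}$ terms. Each has total weight at most $Ce$ and a coefficient of modulus at most one. In each term:
\begin{enumerate}
\item[(a)] a private vertex has degree at least three, or is \emph{thin}, meaning that it has degree two and the label $\kappa$;
\item[(b)] no edge joins two private vertices of the same factor.
\end{enumerate}
We bound these terms pointwise, using $G\le1$.

\emph{Step 2: a first bound.} If every index occurs in at least two tensors, then $\sum\prod|Y|\le\prod\|Y\|$. This follows by applying the Cauchy--Schwarz inequality to one index at a time. Attach the vector $\one$ to each of the $u$ private vertices. By Proposition~\ref{prop:factor}, the term is at most
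\begin{equation}
\label{crude}
(eJ)^{Ce}\beta^en^{u/2}.
\end{equation}
By (a), $u\le e$. Call an edge thin if both its ends are thin. Suppose that at most $e/2$ edges are thin, and let $u_2$ count the thin vertices. Then $2u_2\le3e/2$ and $2u_2+3(u-u_2)\le2e$. Hence $u\le11e/12$, and~\eqref{crude} suffices.

\emph{Step 3: many thin edges.} Suppose that more than $e/2$ edges are thin. By (b), the factors can be divided into two classes so that at least half of the thin edges go between the classes. The thin edges form paths and cycles. We can thus greedily select at least $e/20$ crossing thin edges that are vertex-disjoint and not joined to one another by an edge.

Fix the indices of all vertices outside the selected edges. For a selected edge with indices $i,j$, consider the product of the entries of $B$ on all edges meeting its ends. If the edge is not doubled, this product is $B_{i'i}B_{ij}B_{jj'}$ with $i',j'$ fixed. As a matrix in $(i,j)$, it has operator norm at most $\beta^2n^{c_0}$. If the edge is doubled, the product is $H_{ij}$. In that case we expand by~\eqref{hsplit} and absorb any vectors $h_l$ into the two factors. This preserves their norm bounds, by Proposition~\ref{prop:factor}.

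The sum over the selected indices is a bilinear form between the two classes of factors. Its matrix is the tensor product of the matrices just described. We bound it by the product of their operator norms and the Euclidean norms of the slices of the factors. We then sum over the other vertices as in Step~2.

Compared with~\eqref{crude}, each selected edge replaces $\beta^3n$ by $\beta^2n^{c_0}$, or $\beta^2n$ by $2n^{-1/20}$. Both ratios are at most $2n^{-1/20}$. The term is therefore at most $(eJ)^{Ce}n^{c_0e-e/400}$, which proves the claim.
\end{proof}

\subsection{An approximate square root}

On polynomials, define the Wick ordering $W=\exp(-\frac12\nabla^TB\nabla)$. Since $\E_\Sigma\phi=\E_IW^{-1}\phi$, we have $\E_\Sigma W\phi=\E_I\phi$. Let $\nabla_s$ act on the $s$-th function of a product. The Leibniz rule gives
\begin{equation}
\label{wick}
\E_\Sigma\prod_{s=1}^4W\phi_s=\sum_{j\ge0}\Gamma_j(\phi_1,\dots,\phi_4),\qquad
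\Gamma_j=\frac1{j!}\E_I\Bigl[\Bigl(\sum_{s<s'}\nabla_s^TB\nabla_{s'}\Bigr)^j\prod_s\phi_s\Bigr].
\end{equation}
Each $\Gamma_j$ also makes sense for smooth functions with bounded derivatives. For such functions and a formal variable $\hbar$, put
\[
\phi\star\psi=\sum_{j\ge0}\frac{\hbar^j}{j!}\langle\nabla^j\phi,B^{\otimes j}\nabla^j\psi\rangle .
\]
Then $\sum_j\hbar^j\Gamma_j=\E_I[(\phi_1\star\phi_2)\star(\phi_3\star\phi_4)]$ as formal series.

\begin{proposition}
\label{prop:root}
There is a formal series $R=\sum_a\hbar^aR_a$ with $R\star R=G$ and $R_0=\sqrt G$. For $a\ge1$, the function $R_a/\sqrt G$ is a linear combination of networks with $a$ edges, evaluated at one point, whose coefficients have absolute sum at most $(5a)^{4a-2}$. Moreover,
\begin{equation}
\label{Rbound}
\|\nabla^mR_a\|\le((m+a+1)J)^{C(m+a)}n^{c_0a}.
\end{equation}
\end{proposition}

\begin{proof}
Define recursively
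\[
2R_0R_a=-\sum_{\substack{b+b'+j=a\\b,b'<a}}\frac1{j!}\langle\nabla^jR_b,B^{\otimes j}\nabla^jR_{b'}\rangle .
\]
Differentiating a product of $\sqrt G$ and $t$ tensors $\nabla^mG/G$ gives $2t+1$ products of the same kind, with coefficients of modulus at most one. Each new edge joins a tensor from $R_b$ to one from $R_{b'}$. Thus $R_a$ has the stated form.

In the recursion, each derivative multiplies the coefficient sum by at most $5a$. The term $b=b'=0$ contributes at most $(5a)^{2a}$. By induction, each of the fewer than $a^2$ other terms contributes at most $(5a)^{4a-4}$. Half of the total is at most $(5a)^{4a-2}$.

A contraction between different tensors has norm at most the product of their norms, times $\|B\|$ for each edge. With~\eqref{harnack}, this gives~\eqref{Rbound}.
\end{proof}

To apply $W$, we must replace these functions by polynomials. Let $\Omega_\alpha$ be the closure of $\{z:|\arg\frac{1+z}{1-z}|<\alpha\}$. We use complex hypercontractivity~\cite{wei,epp}: for $z\in\Omega_{\pi/3}$, the operator $T_z$ is a contraction on complex $L^4$ of the standard Gaussian measure, in every dimension. Pairing with an independent complex Gaussian vector extends this to tensor-valued functions. Since $\nabla^mT_z=z^mT_z\nabla^m$,
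\begin{equation}
\label{lens}
\|\nabla^mT_z\phi\|_{L^4}\le\|\nabla^m\phi\|_{L^4}\qquad(z\in\Omega_{\pi/3}).
\end{equation}
The use of a complex semigroup for polynomial approximation is taken from~\cite{mn}.

Let $\mathcal R=\{1,G,R_0,\dots,R_J\}$. We assign the \emph{order} $a$ to $R_a$, and the order zero to $1$ and $G$. Put $D=\lceil n^{13c_0}\rceil$.

\begin{proposition}
\label{prop:S}
There is a real linear operator $S=\int T_z\,d\mathfrak m(z)$, independent of $f$, where $\mathfrak m$ is a complex measure on $\Omega_{\pi/6}$ of total variation at most $2^J(D+1)$. It maps into polynomials of degree at most $D$ and satisfies $S1=1$. For $\phi\in\mathcal R$ of order $a$ and $m\le J$,
\begin{equation}
\label{approx}
\|\nabla^m(S\phi-\phi)\|_{L^4}\le J^{CJ}n^{c_0a-2c_0J}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta=n^{-4c_0}$, $\rho=1-\eta$ and $S_0=I-(I-T_\rho)^J$. Then
\[
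\nabla^m(\phi-S_0\phi)=(I-\rho^mT_\rho)^J\nabla^m\phi .
\]
The $L^\infty$ norm of this function is at most $2^J\|\nabla^m\phi\|_{L^\infty}$. On Hermite degree $j$, the multiplier is at most $(\eta(m+j))^J$. For $j\ge2J$ we have $j(j-1)\cdots(j-2J+1)\ge(j/2J)^{2J}$. Hence the $L^2$ norm is at most
\[
(3J\eta)^J\bigl(\|\nabla^m\phi\|_{L^2}+\|\nabla^{m+2J}\phi\|_{L^2}\bigr).
\]
Interpolating and using~\eqref{harnack} and~\eqref{Rbound} gives~\eqref{approx} for $S_0$.

Let $\varphi$ map the unit disc onto $\Omega_{\pi/6}$ by $\frac{1+\varphi}{1-\varphi}=(\frac{1+w}{1-w})^{1/3}$. For $|w|<1$,
\[
T_{\varphi(w)}=\sum_{l\ge0}w^lA_l,\qquad A_l=\frac1{2\pi}\int_0^{2\pi}T_{\varphi(e^{it})}e^{-ilt}\,dt .
\]
Since $\varphi(0)=0$, the operator $A_l$ annihilates Hermite degrees above $l$. It also satisfies~\eqref{lens}.

Now $S_0$ is a combination of $T_\rho,\dots,T_{\rho^J}$ with coefficient sum at most $2^J$. Each of these operators is $T_{\varphi(w)}$ for some $0<w\le1-\eta^3/8$. Truncate each series at $l=D$ to obtain $S$. The additional error is at most $2^{J+3}\eta^{-3}\exp(-D\eta^3/8)\|\nabla^m\phi\|_{L^4}$. This is within~\eqref{approx}, since $D\eta^3\ge n^{c_0}$ and $c_1<c_0$.
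\end{proof}

We can now define the transfer operator, $\Lo f=WSG_f$.

\begin{theorem}
\label{thm:transfer}
Fix a channel and let $\Sigma$ be incoherent. The operator $\Lo$ is linear and $\Lo1=1$. For every $f:\Theta^n\to[0,1]$, with norms taken under $N(0,\Sigma)$:
\begin{enumerate}
\item[(i)] $\|(\Lo f)_-\|_{L^2}\le3e^{-J}$.
\item[(ii)] $\E_\Sigma\Lo f=\E_{\tilde\nu}f$.
\item[(iii)] If $f$ depends only on $\theta_i$, then $\|\Lo f-\sum_{\theta\in\Theta}f(\theta)P(\theta,\xi_i)\|_{L^2}=O(e^{-J})$.
\item[(iv)] $\E_\Sigma[\xi_i^2\Lo f]=\E_{\tilde\nu}[f\,\tau(\theta_i)]+o(1)\,\E_{\tilde\nu}f+O(e^{-J})$.
\end{enumerate}
The error terms are uniform in $f$, $i$ and $\Sigma$.
\end{theorem}

\begin{proof}
Assume first that $f\ge e^{-J}$, and let $\bar R=\sum_{a\le J}R_a$. We claim that
\begin{equation}
\label{square}
\E_\Sigma\bigl(WSG-(WS\bar R)^2\bigr)^2\le e^{-2J}.
\end{equation}
Expand the left side by~\eqref{wick}. It is a sum of polynomially many terms $\pm\Gamma_j(S\phi_1,\dots,S\phi_4)$, with $\phi_s\in\mathcal R$ and $j\le2D$. Let the \emph{level} $\ell$ of a term be $j$ plus the orders of the $\phi_s$, so that $\ell\le2D+4J$.

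Consider a level $\ell>J$ and the function
\[
F(z_1,\dots,z_4)=\Gamma_j(T_{z_1}\phi_1,\dots,T_{z_4}\phi_4).
\]
By~\eqref{lens}, it is continuous on $\Omega_{\pi/3}^4$, holomorphic in each variable in the interior, and bounded by $(\ell J)^{C\ell}n^{c_0\ell}$. For real $z_s$, Mehler's formula expresses it as a combination of expectations of networks with $\ell$ edges, with $\rho_{ss'}=z_sz_{s'}$ for $s\ne s'$. Propositions~\ref{prop:network} and~\ref{prop:root} then give $|F|\le(\ell J)^{C\ell}n^{-\ell/500}$.

In the coordinate $\log\frac{1+z}{1-z}$, the sets $\Omega_\alpha$ are strips. Apply the three-lines theorem in each variable in turn. On $\Omega_{\pi/6}^4$ the bound for real arguments has weight at least $2^{-4}$, so there $|F|\le(\ell J)^{C\ell}n^{-\ell/10^4}$. Choose $c_0$ so small that $((2D+4J)J)^C\le n^{1/20000}$ for every $c_1<c_0$. After integrating against $\mathfrak m^{\otimes4}$, the levels above $J$ contribute at most $n^{O(1)}16^Jn^{-J/20000}$.

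For a level $\ell\le J$, we replace each $S\phi_s$ by $\phi_s$. By~\eqref{approx} and H\"older's inequality, the total error is at most $J^{CJ}n^{-c_0J}$. The terms of level $\ell$ now add up to the coefficient of $\hbar^\ell$ in
\[
\E_I[(G-R\star R)\star(G-R\star R)],
\]
which is zero. Choosing $c_1$ so that $J^C\le n^{c_0/2}$ proves~\eqref{square}. Hence $\|(\Lo f)_-\|_{L^2}\le e^{-J}$.

For (ii), note that $\E_\Sigma WSG=\E_ISG=\E_IG$.

In case (iii), $G=\sum_\theta f(\theta)P(\theta,\xi_i)$ because $\E\sigma_i=0$. The polynomial $SG$ depends only on $\xi_i$, so $W$ fixes it. Since $\xi_i$ is standard Gaussian under both laws, \eqref{approx} applies.

For (iv), Gaussian integration by parts gives
\[
\E_\Sigma[\xi_i^2WSG]=\E_ISG+\E_I(\Sigma\nabla^2(SG)\Sigma)_{ii}.
\]
By~\eqref{approx}, we may replace $SG$ by $G$ with error $O(e^{-J})$. Since $\E P'=0$, the matrix $\E_I\nabla^2G$ is diagonal. We obtain
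\[
\E_IG+\E_I\partial_i^2G+\sum_jH_{ij}\E_I\partial_j^2G .
\]
The first two terms equal $\E_{\tilde\nu}[f\,(\tau(\theta_i)+o(1))]$. By~\eqref{harnack}, the last is at most $n^{-1/2+2c_0}J^C\E_IG=o(1)\E_{\tilde\nu}f$ in modulus.

For general $f$, apply these results to $e^{-J}+(1-e^{-J})f$.
\end{proof}

Applying (i) to both $f$ and $1-f$, and splitting a signed function into its two parts, we also obtain for every $f$
\begin{equation}
\label{norms}
\|\Lo f\|_{L^2}\le C\|f\|_\infty,\qquad\E_\Sigma|\Lo f|\le\E_{\tilde\nu}|f|+Ce^{-J}\|f\|_\infty .
\end{equation}

\subsection{Transfer of dual certificates}

An \emph{$(N,L)$-factorization} of a function $M(x,\theta)$ is an identity
\[
M(x,\theta)=\sum_{l=1}^N\langle A_l(x),V_l(\theta)\rangle
\]
with positive semidefinite matrices of order at most $L$.

Suppose that $K$ has an $(N,L)$-lift and that the affine functions $\ell_\theta$ are nonnegative on $K$. Then $\ell_\theta(x)$, for $x\in K$, has an $(N+1,L)$-factorization~\cite{yan,gpt}. To see this, pass to the smallest face of the cone that contains the affine section. This face is again a product of semidefinite cones, and Slater's condition holds in it. Conic duality then supplies the $V_l$ and a nonnegative constant term.

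\begin{proposition}
\label{prop:cert}
Let $\mathcal X$ be compact, and let $M:\mathcal X\times\Theta^n\to[0,n^3]$ be continuous. Suppose that $M$ has an $(N,L)$-factorization with $N\le\exp(n^{3c})$ and $L\le n^c$. Then, under $N(0,\Sigma)$,
\[
\Bigl\|\sup_{x\in\mathcal X}\bigl(\Lo M(x,\cdot)\bigr)_-\Bigr\|_{L^2}\le\exp(-n^c).
\]
\end{proposition}

\begin{proof}
We first rescale each block, in the spirit of~\cite{bdp}. Restrict it to the span of the ranges of the $V(\theta)$. Let $V^*$ maximize the determinant over their convex hull. After a congruence, with the inverse congruence applied to $A$, we may assume that $V^*=I$. Optimality gives $\tr V(\theta)\le L$, and $\tr A(x)=\langle A(x),V^*\rangle\le n^3$. Hence
\[
\langle A(x),\Lo V\rangle\ge-n^3\lambda_{\min}(\Lo V)_-\quad\text{for all }x.
\]
Take an $\eta$-net of the unit sphere with at most $(3/\eta)^L$ points $u$, and apply Theorem~\ref{thm:transfer}(i) to each $u^TVu/L$. Together with~\eqref{norms}, this gives
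\[
\|\lambda_{\min}(\Lo V)_-\|_{L^2}\le3L(3/\eta)^Le^{-J}+C\eta L^2 .
\]
Set $\eta=\exp(-n^{4c})$, use $J\ge n^{6c}$, and sum over the blocks.
\end{proof}

\section{The best static bound for concave objectives}
\label{concave}

We now show that the relaxation~\eqref{kstar} is optimal.

\begin{theorem}
\label{thm:main}
Let $Q=-ZZ^T/n$, where $Z$ is an $n\times k$ standard Gaussian matrix and $n^{1-c}\le k=o(n)$. Let $\nu$ be a finitely supported law on $\R$, let $q\sim\nu^n$ be independent of $Z$, and let $\epsilon>0$. With high probability over $Z$:
\begin{enumerate}
\item[(i)] Every small static relaxation $K$ satisfies $\E_q\,\mu_K^{\rm BB}(q)\le n(\Phi(\nu)+\epsilon)$.
\item[(ii)] The set $K^*$ is a static relaxation, and $\E_q\,\mu_{K^*}(q)\ge n(\Phi(\nu)-\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Proposition~\ref{prop:upper}. For (i), take $m$ and a coupling whose value in~\eqref{phi} is within $\epsilon/4$ of the infimum.

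We use the Dvoretzky--Wald--Wolfowitz theorem~\cite{dww}: a finite measurable partition of unity can be replaced by a partition into sets, while preserving its integrals against finitely many finite atomless signed measures. Apply it to $P_0$ and the Gaussian measure multiplied by $1$, by $t$, and by each $|\theta-2mt|$. We may thus assume that $\theta$ is a function of $g$. As $\delta\to0$, the mean $\bar\theta(t)=\sum_\theta\theta P(\theta,t)$ of the channel converges to this function in $L^1$. Fix $\delta$ so that
\begin{equation}
\label{channel}
m^2-\E|\bar\theta(g)-2mg|\le\Phi(\nu)+\epsilon/2 .
\end{equation}

Let $U$ be $Z$ with its rows normalized to unit length, and let $\Sigma=UU^T$. With high probability, $\|Z\|\le1.1\sqrt n$, all rows of $Z$ have norm $(1+o(1))\sqrt k$, and $|\Sigma_{ij}|\le C\sqrt{\log n/k}$ for $i\ne j$. Then $\Sigma$ is incoherent. We fix such a $Z$.

Adding the valid inequality $v\ge-2n$ to $K$ can only raise its bounds. So we may assume that $\mu=\mu_K^{\rm BB}$ is $O(n)$ in modulus. For binary $x$, put
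\[
M(x,q)=x^TQx+q^Tx-\mu(q)\ge0,
\]
and fix an optimal tree for each $q$.

We first remove the deep leaves by a random restriction. Let $\eta>0$ be small. Independently fix each variable to $1$ with probability $\eta$ and to $-1$ with probability $\eta$. A leaf that fixes more than $n^{2c}$ variables is compatible with this restriction with probability at most $\exp(-\eta n^{2c})$. Let $\mathcal B$ be the set of $q$ whose tree has a compatible deep leaf. By Markov's inequality, some restriction fixes at most $3\eta n$ variables and has $\tilde\nu(\mathcal B)\le\exp(-n^c)$. Let $\mathcal X$ be the set of binary points compatible with it.

On $\mathcal X$, we have
\[
1_{q\notin\mathcal B}\,M(x,q)=\sum_F1_{x\in F}\;1_{q\notin\mathcal B,\ F\text{ is a leaf for }q}\;M(x,q),
\]
where $F$ ranges over the at most $(2n+1)^{n^{2c}}$ faces that fix at most $n^{2c}$ variables. If $F$ is a leaf for $q$, then $v+q^Tx-\mu(q)$ is nonnegative on the restriction of $K$ to $F$. Each summand therefore has a factorization with $O(2^{n^c})$ blocks, and Proposition~\ref{prop:cert} applies to the sum.

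The remainder $1_{\mathcal B}M(x,\cdot)$ is a combination of the functions $1_{\mathcal B}$, $q_i1_{\mathcal B}$ and $\mu1_{\mathcal B}$, with coefficients $O(n)$. By~\eqref{norms}, its image under $\Lo$ is negligible, uniformly in $x$. Thus
\[
\E_\Sigma\sup_{x\in\mathcal X}\bigl(\Lo M(x,\cdot)\bigr)_-=o(1).
\]
By Theorem~\ref{thm:transfer}(ii) and (iii), it follows that
\begin{equation}
\label{planted}
\E_{\tilde\nu}\mu\le\E_\Sigma\min_{x\in\mathcal X}\Bigl\{x^TQx+\sum_i\bar\theta(\xi_i)x_i\Bigr\}+o(1).
\end{equation}

Write $\xi=Uw$ with $w\sim N(0,I_k)$, and set $u=mw/\sqrt k$. Completing the square gives $x^TQx\le n\|u\|^2-2x^TZu$. Here $\E\|u\|^2=m^2$ and $(Zu)_i=(1+o(1))m\xi_i$. Give each free $x_i$ the sign opposite to that of $\bar\theta(\xi_i)-2m\xi_i$. Then~\eqref{channel} and~\eqref{planted} yield
\[
\E_{\tilde\nu}\mu\le n\bigl(\Phi(\nu)+\epsilon/2+O(\eta)+o(1)\bigr).
\]
Since $\mu$ is $1$-Lipschitz in $\|q\|_1$, replacing $\tilde\nu$ by $\nu^n$ costs $o(n)$. None of the error terms depends on $K$, so a small $\eta$ proves (i).
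\end{proof}

The best static bound can be far from the bound of one adapted cut.

\begin{example}
\label{ex}
\normalfont
Let $\nu$ be symmetric, with $|\theta|=1/5$ with probability $1/20$ and $|\theta|=4$ otherwise. Take $d_i=|q_i|/2$. Since $k=o(n)$, the norm of $Z^T\diag(d)^{-1}Z/n$ tends to $\E[2/|\theta|]=0.975$ in probability. Hence $Q+\diag(d)\succeq0$ with high probability.

Let $x^0=-\operatorname{sign}(q)$ and $h=x-x^0$. With the cut~\eqref{cut}, the relaxed objective is
\[
-\|q\|_1+h^T(Q+\diag(d))h+(2h+x^0)^TQx^0 .
\]
With high probability $\|Qx^0\|=O(\sqrt k)$, so this is at least $-\|q\|_1-o(n)$ on $[-1,1]^n$. The point $x^0$ has value at most $-\|q\|_1$. Both the optimum and the bound of this one cut are therefore $-3.81n+o(n)$.

In~\eqref{phi}, let $|\theta|=1/5$ exactly when $|g|>t$, where $\Pr(|g|>t)=1/20$, and give $\theta$ an independent sign. Take $m=\E[|g|1_{|g|>t}]>0.116$. Then $\Phi(\nu)\le-3.8-m^2<-3.813$. Every small static relaxation thus leaves an expected gap of at least $0.003n$, even with a tree of $2^{n^c}$ leaves.
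\end{example}

The comparison can also go the other way. For $q=0$, formula~\eqref{phi} gives $-2/\pi$, whereas the SDP bound is at most $\langle Q,UU^T\rangle=-(1+o(1))n$. This is possible because $K^*$ uses~\eqref{profile} without having to certify it.

\section{Relationship between static and eigenvalue relaxations}
\label{wigner}

Let $Q=(Y+Y^T)/\sqrt{2n}$, where $Y$ is an $n\times n$ standard Gaussian matrix. Put $\lambda=-\lambda_{\min}(Q)$, which tends to $2$ in probability, and $\bar Q=Q+\lambda I$. For a target $p\in[-1,1]^n$, take $q=-2\bar Qp$. Up to a constant, \eqref{problem} is then the problem of finding the binary vector closest to $p$ in the seminorm of $\bar Q$. The eigenvalue bound is $\mu_{\rm EIG}=-\lambda n-p^T\bar Qp$.

Let $\widehat K$ be a small convex set that contains $(x,x\circ x,x^TQx)$ for all $x\in\R^n$. We call
\[
K=\{(x,v):x\in[-1,1]^n,\ (x,\one,v)\in\widehat K\}
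\]
a \emph{small domain-free relaxation}. This class includes fixed pools of cuts~\eqref{cut}, and lifted outer approximations of the constraint $X\succeq xx^T$, within the size limit.

\begin{theorem}
\label{thm:wigner}
Let $Q$ be as above, let $p$ be uniform on $[-1,1]^n$ and independent of $Q$, and let $q=-2\bar Qp$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, with high probability over $Q$, every small domain-free relaxation satisfies $\E_p(\mu_K(q)-\mu_{\rm EIG})_+\le\epsilon n$.
\item[(ii)] There is an absolute constant $c'>0$ such that, with high probability over $(Q,p)$, one convex cut~\eqref{cut} depending on $p$ gives a bound of at least $\mu_{\rm EIG}+c'n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $w=\one-p\circ p$. We begin with (i). Fix a small $\eta>0$ with $2/\eta$ an integer.

\emph{The channel.} The variables $\frac32w_1$ and $g^2$ both have mean one. On $[0,3/2]$, the first has a convex distribution function and the second a concave one. These functions cross once, so $\frac32w_1$ is dominated by $g^2$ in the convex order. By Strassen's theorem~\cite{str}, this order is equivalent to the existence of a martingale coupling. Using independent signs, we obtain a coupling with $\E[g\mid p_1]=0$ and $\E[g^2\mid p_1]=\frac32w_1$.

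Divide $[-1,1]$ into intervals of length $\eta$, and let $\theta$ be the midpoint of the interval containing $p_1$. Then $\E[g^2\mid\theta]=\frac32(1-\theta^2-\eta^2/12)$. For small $\delta$, the corresponding channel satisfies
\begin{equation}
\label{tau}
\tau(\theta)\le\tfrac32(1-\theta^2).
\end{equation}

\emph{The covariance.} Let $\Pi$ project onto the eigenvectors of the $\lfloor\alpha n\rfloor$ smallest eigenvalues of $Q$, where $\alpha>0$ is fixed. This projector is uniformly distributed. By concentration on the orthogonal group, all entries of $\Pi-\alpha I$ are $O(\sqrt{\log n/n})$ with high probability. Scale its rows and columns to obtain $\Sigma$ with unit diagonal. Then $\Sigma$ is incoherent and $\|\Sigma-\Pi/\alpha\|=o(1)$. By the semicircle law, a small $\alpha$ gives
\begin{equation}
\label{energy}
\langle Q,\Sigma\rangle\le-(2-\eta)n .
\end{equation}
We may also assume that $\lambda=2+o(1)$, $\|\bar Q\|\le5$ and $\max_i|Q_{ii}|\le1$.

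\emph{The certificates.} Add the eigenvalue cut to $\widehat K$. This adds polynomially many blocks and ensures that $\Delta(p):=\mu_K(q)-\mu_{\rm EIG}\ge0$. The function $F(x,y)=\inf\{v:(x,y,v)\in\widehat K\}$ is convex, and it is finite when $y\ge x\circ x$. For $p\in\Theta^n$, it therefore has a subgradient $(b,-d)$ at $(p,\one)$. Thus
\[
\ell_p(x,y,v)=v-F(p,\one)-b^T(x-p)+d^T(y-\one)\ge0\quad\text{on }\widehat K .
\]
Evaluating at $(p,p\circ p,p^TQp)$ gives $F(p,\one)\le p^TQp-d^Tw$. Taking $x=p$ in the relaxation then gives
\begin{equation}
\label{delta}
0\le\Delta(p)\le(\lambda+1)\one^Tw-(d+\one)^Tw .
\end{equation}
For a unit vector $x$, the point $(0,t^2x\circ x,t^2x^TQx)$ lies in $\widehat K$, as the midpoint of the points given by $\pm tx$. The value of $\ell_p/t^2$ there is
\[
M_t(x,p)=x^T(Q+\diag(d))x+\ell_p(0)/t^2 .
\]
Letting $t\to\infty$ shows that $Q+\diag(d)\succeq0$, so $d+\one\ge0$. Since $w_i\ge\eta/2$, inequality~\eqref{delta} gives $\one^T(d+\one)=O(n/\eta)$.

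Proposition~\ref{prop:cert} thus applies to $M_t$ for all large $t$. Let $t\to\infty$, take $x=\xi/\|\xi\|$, and multiply by $\|\xi\|^2$. By the Cauchy--Schwarz inequality,
\[
\langle Q,\Sigma\rangle+\sum_i\E_\Sigma[\xi_i^2\Lo d_i]\ge-o(1).
\]
Apply Theorem~\ref{thm:transfer}(iv) to suitable multiples of the functions $d_i+1$, and use~\eqref{tau} and~\eqref{energy}. This gives
\[
\tfrac32\,\E_{\tilde\nu}(d+\one)^Tw\ge(3-\eta-o(1))n .
\]
Since $\E_{\tilde\nu}\one^Tw=(\frac23+\frac{\eta^2}{12}+o(1))n$, inequality~\eqref{delta} yields $\E_{\tilde\nu}\Delta\le2\eta n$.

Finally, $\Delta$ is $C\sqrt n$-Lipschitz in $p$. The law $\tilde\nu$ can be coupled to the uniform law at mean distance at most $(\eta+o(1))\sqrt n$. Hence $\E_p\Delta\le C\eta n$, which proves (i).

For (ii), set $\eta=10^{-4}$ and
\[
z_i=\max\{\sqrt{3w_i/2},\,\eta\},\qquad\bar z=\frac1n\sum_iz_i,\qquad r_i=\frac1{z_i}+\bar z+\eta-2 .
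\]
This form of perturbation is suggested by Lehner's formula~\cite{leh}. Let $\xi\sim N(0,I)$. On the unit sphere, the increments of the process $-u^TQu$ have variance at most that of the increments of $2\xi^Tu/\sqrt n$. The Sudakov--Fernique inequality, with a common deterministic term, gives
\[
\E_Q\max_{\|u\|=1}\Bigl\{-u^TQu-\sum_i\frac{u_i^2}{z_i}\Bigr\}\le\E_\xi\max_{u\in\R^n}\Bigl\{\frac{2\xi^Tu}{\sqrt n}-\sum_i\frac{u_i^2}{z_i}\Bigr\}=\bar z .
\]
By Gaussian concentration, $\bar Q+\diag(r)\succeq0$ with high probability. Since $\E\sqrt{w_1}=\pi/4$, the law of large numbers gives
\[
r^Tw/n\le\pi/\sqrt6-\tfrac43+\tfrac43\eta+o(1)<-\tfrac1{20}.
\]
Use the convex cut with $d=\lambda\one+tr$, where $0<t\le1/2$. Put $h=x-p$ and $b=r\circ p$. The relaxed objective exceeds $\mu_{\rm EIG}$ by
\[
h^T(\bar Q+t\diag(r))h+2tb^Th-tr^Tw\ \ge\ \tfrac12h^T\bar Qh+2tb^Th+tn/20 .
\]
The vector $b$ is independent of $Q$, and $\|b\|\le C\sqrt n$. Consider its component on the eigenvalues of $\bar Q$ below $\alpha'$. By rotational invariance and the semicircle law, for a small absolute $\alpha'>0$ this component has norm at most $\sqrt n/200$ with high probability. Since $\|h\|\le2\sqrt n$,
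\[
2|b^Th|\le n/50+2\|b\|\sqrt{h^T\bar Qh/\alpha'} .
\]
The excess is therefore at least $3tn/100-2t^2\|b\|^2/\alpha'$. A small absolute $t$ proves (ii).
\end{proof}

The SDP bound dominates that of every cut~\eqref{cut}. On these instances, a small domain-free relaxation therefore leaves all but a vanishing fraction of the root gap measured in~\cite{nrs22}.

\section{Conclusions}
\label{conclusions}

We determined the best bound of small static relaxations for Gaussian concave objectives of rank between $n^{1-c}$ and $o(n)$, with i.i.d.\ finitely valued linear coefficients. For Gaussian Wigner objectives with a uniform target, we showed that small domain-free relaxations gain only $o(n)$ over the eigenvalue relaxation. In the latter model and in Example~\ref{ex}, one cut chosen after seeing the linear term is stronger than any of these formulations by an amount linear in $n$.

The results are asymptotic, and the proof gives a very small $c$. We do not know whether they extend to size $2^{o(n)}$, and we give no efficient test of~\eqref{profile} for a given matrix. Theorem~\ref{thm:wigner} does not cover cuts that use integrality beyond $y=\one$. Determining the best bound for Wigner objectives when such cuts are allowed remains open.

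\end{document}
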